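\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\algo}[1]{\texttt{#1}}

\title{A Differentiable Linear Bandit Algorithm\\ with Least-Squares Confidence Width $d^{1/6}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
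\maketitle

\begin{abstract}
Yang and Toni state a regret bound of $\tilde{\mathcal O}(\hat\beta\sqrt{dT})$ for a differentiable linear bandit algorithm. Their argument assumes that the learned $\hat\beta$ is a valid confidence width for the least-squares estimator at every arm and round. They leave open both the size of $\hat\beta$ and the online setting. General concentration inequalities certify only a width of order $\sqrt d$. We give an online differentiable algorithm whose width is provably $\tilde{\mathcal O}(d^{1/6})$ and whose regret is $\tilde{\mathcal O}(d^{1/6}\sqrt{dT})$, on every finite arm set and for all bounded reward distributions. More generally, any width $\beta$ between the fixed-design width and $\sqrt d$ can be attained with regret $\tilde{\mathcal O}(d^{3/4}\sqrt{T/\beta})$. A lower bound for all policies with a high-probability regret guarantee matches our upper bound up to logarithmic factors. In particular, the exponent $1/6$ is optimal for such policies.
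\end{abstract}

\section{Introduction}
In a linear multi-armed bandit, an agent chooses one of $K$ arms in each of $T$ rounds. The mean reward of an arm is an unknown linear function of its $d$ known features. The agent has to learn this function while losing little reward compared with the best arm.

Upper Confidence Bound (UCB) methods \cite{auer,chu,aps} fit the function by least squares and surround each estimate by an interval of $\beta$ standard errors. If the arms are chosen in advance, a logarithmic width $\beta$ is enough. If they are chosen adaptively, the general guarantee has order $\sqrt d$ up to logarithms \cite{aps}, and some sampling rules require that much \cite{lat23}.

Yang and Toni \cite{yt} proposed to maximize reward subject to the validity of these intervals, and to learn $\beta$ from data. Their main theorem bounds the regret by $\mathcal O(\hat\beta\sqrt{dT\log T})$ after offline training, and their experiments find $\hat\beta$ well below the classical value. However, they neither prove that $\hat\beta$ is valid nor bound its size. With the classical width, their bound reads $\tilde{\mathcal O}(d\sqrt T)$. We ask how small $\beta$ can be if it must be both a valid width and the coefficient of $\sqrt{dT}$ in the regret.

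Our algorithm has two components. The first is a softmax over an optimistic index, which explores all plausible arms at low cost. The second limits how much of the reward noise reaches the sampling decisions. Each sampled arm is played several times, and only one of those rewards is used to choose later designs. The least-squares estimator still uses every reward.

Our contributions are as follows.
\begin{itemize}
\item We prove that a width of $\tilde{\mathcal O}(d^{1/6})$ and a regret of $\tilde{\mathcal O}(d^{1/6}\sqrt{dT})$ hold together, in a single online run and with no assumption of validity (Corollary~\ref{cor:main}).
\item We obtain the whole trade-off between width and regret (Theorem~\ref{thm:upper}). At one end the width has no polynomial dependence on $d$ and the regret is $\tilde{\mathcal O}(d^{3/4}\sqrt T)$.
\item We give an online estimator $\hat\beta_t$ that is valid and exceeds the smallest valid width by only a logarithmic term.
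\item We prove a matching lower bound for every policy whose regret is controlled with high probability (Theorem~\ref{thm:lower}). It uses $d+1$ Bernoulli arms.
\end{itemize}

\textbf{Notation}: We write $[K]=\{1,\dots,K\}$ and $\|\x\|_{\M}^2=\x^\top\M\x$. The symbol $\succeq$ is the semidefinite order and $\M^\dagger$ is the pseudo-inverse. The notation $\tilde{\mathcal O}$ hides logarithmic factors, including powers of $\log K$. The theorems display these factors.

\section{Related work}
The closest work is \cite{yt}, which builds on the differentiable bandit policies of \cite{boutilier}. We keep its model, its estimator and its validity constraint, and we change the policy.

For regret alone, \algo{SupLinUCB} \cite{auer,chu} and phased elimination \cite{ls} attain the optimal order $\tilde{\mathcal O}(\sqrt{dT})$. They build their intervals on separate parts of the data. For the least-squares fit to all the data, which is the object constrained in \cite{yt}, the available width remains that of \cite{aps}. Theorem~\ref{thm:lower} shows that this cannot be repaired at their high-probability regret level. Table~\ref{tab} compares the guarantees.

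\begin{table}[h]
\centering
\caption{Joint guarantees, up to logarithmic factors. Widths refer to least squares on all the data.}
\label{tab}
\begin{tabular}{lll}
\toprule
Method & Valid width & Regret\\
\midrule
\algo{OFUL} \cite{aps}; the bound of \cite{yt} at the classical width & $d^{1/2}$ & $d\sqrt T$\\
Phased elimination \cite{ls} with the width of \cite{aps} & $d^{1/2}$ & $\sqrt{dT}$\\
Explore-then-commit & $1$ & $d^{1/3}T^{2/3}$\\
\midrule
This work, any $1\le\beta\le\sqrt d$ & $\beta$ & $d^{3/4}\sqrt{T/\beta}$\\
This work, in the form of \cite{yt} & $d^{1/6}$ & $d^{1/6}\sqrt{dT}$\\
\bottomrule
\end{tabular}
\end{table}

Lower bounds for adaptive regression \cite{lat23,lin} construct particular sampling rules under which estimation is hard. Ours applies to every rule with small regret. The bias of bandit sample means is studied in \cite{nie}, and \cite{wcl} quantifies it for index policies. Ma, Cai and Wei \cite{mcw} trade regret against the absolute length of intervals built from arbitrary estimators. We measure the error of least squares relative to its own standard error, which is a different quantity.

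Praharaj and Khamaru \cite{pk} obtain asymptotically valid Wald intervals for a regularized \algo{EXP4} algorithm with random contexts. They assume that every expert has a nonsingular feature covariance. For fixed arms and $d\ge2$, this excludes the expert that always plays the best arm. Our guarantee needs no such assumption and holds at all rounds simultaneously.

Several of our tools come from earlier work. Limiting adaptive bias by randomization or subsampling appears in \cite{nie,neel,blanc}. Our softmax is an entropy-smoothed form of the log-determinant barrier of \cite{foster}, and the induction over epochs follows the pattern of \cite{sx}. Confidence levels indexed backwards from the last phase are also used in \cite{wang}. Integration by parts in a posterior is a classical tool for sequential designs \cite{woodroofe}. To our knowledge, the trade-off between width and regret proved here, including the exponents $1/6$ and $3/4$, is new.

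\section{Problem setting}
There are $K\ge2$ arms with known nonzero features $\x_1,\dots,\x_K$ that span $\mathbb R^d$. Arm $i$ has an unknown reward distribution on $[0,1]$ with mean $\mu_i=\x_i^\top\bth$. We assume $\|\x_i\|_2\le L$ and $\|\bth\|_2\le C$. In round $t$ the agent selects an arm $i_t$ and receives an independent draw $y_t$ from its distribution. With $\mu_*=\max_i\mu_i$ and $\Delta_i=\mu_*-\mu_i$, the regret is
\[
R_T=\sum_{t=1}^T\Delta_{i_t}.
\]
The regret considered in \cite{yt} is $\E R_T$.

\textbf{Confidence width}. For a regularizer $\alpha>0$, let
\[
\V_t=\alpha\I+\sum_{s\le t}\x_{i_s}\x_{i_s}^\top,\qquad
\hat\mu_{i,t}=\x_i^\top\V_t^{-1}\sum_{s\le t}\x_{i_s}y_s .
\]
The constraint imposed in \cite{yt} is
\begin{equation}\label{eq:valid}
|\hat\mu_{i,t}-\mu_i|\le\beta\|\x_i\|_{\V_t^{-1}}\qquad\text{for all }i\in[K],\ t\in[T].
\end{equation}
The smallest width that is valid at round $t$ is therefore
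\[
\beta_t^*=\max_{i\in[K]}\frac{|\hat\mu_{i,t}-\mu_i|}{\|\x_i\|_{\V_t^{-1}}}.
\]
For a failure probability $\delta\in(0,1)$, define
\begin{equation}\label{eq:logs}
\Lambda=\log\frac{20K}{\delta},\qquad
\nu=1+\log_2\Big(T+\frac{TL^2}{\alpha}\Big),\qquad
\beta_0=\sqrt\alpha\,C+\sqrt{2\pi\log\frac{16K^2\nu^2}{\delta}} .
\end{equation}
The number $\beta_0$ has the order of the usual width for a design fixed in advance. When quoting rates we take $\alpha=1/C^2$, so that $\beta_0$ is logarithmic.

\textbf{Why the policy has to change}. Eq.~\eqref{eq:valid} alone does not imply the bound of \cite{yt} for their algorithm \algo{SoftUCB}, which samples uniformly until some arm has a negative index. Take $d=2$, $K=2T$ and $\alpha=1$. Let one arm have feature $\e_2$ and constant reward $1$, and let all others have feature $\e_1$ and constant reward $0$. There is no noise, so $\beta=1$ is valid. Until the good arm is drawn, all estimates are zero and no index is negative. With probability at least $1/2$ the good arm is never drawn, so $\E R_T\ge T/2$.

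\section{Algorithms}
We describe the policy first, then the online estimator of the width, and finally the upper and lower bounds.

\subsection{Differentiable Algorithm}
For a distribution $\p$ on $[K]$, put $\Sig(\p)=\sum_ip_i\x_i\x_i^\top$. Given reward estimates $\vv\in\mathbb R^K$ and an accuracy $\epsilon>0$, let $\p(\vv,\epsilon)$ maximize the concave function
\begin{equation}\label{eq:obj}
\langle\p,\vv\rangle+\frac{\epsilon}{d}\log\det\Sig(\p)-\frac{\epsilon}{\Lambda}\sum_ip_i\log p_i
\end{equation}
over the probability simplex. This distribution is a softmax of an optimistic index.

\begin{lemma}\label{lem:soft}
The maximizer $\p=\p(\vv,\epsilon)$ is unique and depends smoothly on $(\vv,\epsilon)$. It satisfies
\[
p_i=\frac{\exp(\gamma S_i)}{\sum_j\exp(\gamma S_j)},\qquad
S_i=v_i+\frac{\epsilon}{d}\|\x_i\|^2_{\Sig(\p)^{-1}},\qquad \gamma=\frac{\Lambda}{\epsilon},
\]
and $S_i\le\langle\p,\vv\rangle+2\epsilon$ for every arm $i$.
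\end{lemma}
Appendix A proves this lemma.

The algorithm, \algo{PilotUCB}, takes a target width $\beta\ge\beta_0$. It draws $u$ from a fixed smooth density supported on $[1,2]$ and sets the repetition factor
\begin{equation}\label{eq:m}
m=1+\lceil ud/\beta^2\rceil .
\end{equation}
Assume $T\ge d\Lambda$, and define
\begin{equation}\label{eq:rho}
\kappa=\frac{d\Lambda}{T},\qquad
\rho=\min\{m^{1/4}\kappa^{1/2},\kappa^{1/3}\},\qquad
\bar\epsilon=\min\{1,\sqrt m\,\rho\},\qquad
J=\lfloor\log_4(1/\bar\epsilon)\rfloor .
\end{equation}
There are $J+1$ epochs. Epoch $\ell$ has accuracy $\epsilon_\ell=4^{1-\ell}$ and confidence level $\Lambda_\ell=(J+2-\ell)\Lambda$. It consists of $n_\ell$ blocks of $m_\ell$ rounds each, where
\begin{equation}\label{eq:sizes}
n_\ell=\Big\lceil\frac{80d\Lambda_\ell}{\epsilon_\ell^2}\Big\rceil,\quad m_\ell=2^{J-\ell}m\quad(\ell\le J),\qquad
n_{J+1}=\Big\lceil\frac{80d\Lambda}{\rho^2}\Big\rceil,\quad m_{J+1}=1 .
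\end{equation}

\begin{algorithm}[h]
\caption{\algo{PilotUCB} (halted after $T$ rounds)}
\textbf{Input:} $\beta$, the features, $T$, $\delta$.\\
\textbf{Initialization:} compute Eqs.~\eqref{eq:m}--\eqref{eq:sizes} and set $\vv_1=\mathbf 0$.\\
\For{$\ell=1,\dots,J+1$}{
Draw $n_\ell$ arms independently from $\p_\ell=\p(\vv_\ell,\epsilon_\ell)$, with features $\z_1,\dots,\z_{n_\ell}$.\\
For $j=1,\dots,n_\ell$, play the $j$th drawn arm $m_\ell$ times in a row and let $\tilde y_j$ be the last of these rewards.\\
Set $\W_\ell=\sum_j\z_j\z_j^\top$ and $v_{\ell+1,i}=\x_i^\top\W_\ell^\dagger\sum_j\z_j\tilde y_j$ for all $i$.
}
Set $r_i=\sqrt{\Lambda/n_{J+1}}\,\|\x_i\|_{\Sig(\p_{J+1})^{-1}}$ for all $i$.\\
Draw one arm $I$ with $\PP(I=i)\propto\exp\big(\Lambda(v_{J+2,i}-r_i)/\rho\big)$ and play it in all remaining rounds.
\end{algorithm}

The last round of each block in epochs $1,\dots,J$ is called a \emph{pilot round}. Only pilot rewards affect the distributions $\p_\ell$. The other rewards affect the sequence of arms at most through the single choice $I$.

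Every selection rule is a softmax, and the expected cumulative reward is a smooth function of $\beta$. Indeed, $\beta$ enters only through $m$. The expected reward is therefore a locally finite sum $\sum_m\PP_\beta(m)Y^{(m)}$, where $Y^{(m)}$ does not depend on $\beta$. If $F$ is the distribution function of $u$, then $\PP_\beta(m)=F((m-1)\beta^2/d)-F((m-2)\beta^2/d)$, which is smooth. Our guarantees require no gradient training.

\subsection{Online Estimator of $\beta$}
The realized width $\beta_t^*$ may be far below the target $\beta$, and it can be estimated during the run. Let $\check\mu_{i,t}$ be the ridge estimate computed from the non-pilot rounds up to $t$, with the same $\alpha$. Define
\begin{equation}\label{eq:betahat}
\hat\beta_t=\sqrt2\,\beta_0+\max_{i\in[K]}\frac{|\hat\mu_{i,t}-\check\mu_{i,t}|}{\|\x_i\|_{\V_t^{-1}}}.
\end{equation}
This width is reported with the estimates $\hat\mu_{i,t}$. It is not fed back into the policy.

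Its analysis uses the following form of the law of the iterated logarithm for fixed designs, proved in Appendix B.

\begin{lemma}\label{lem:fixed}
Fix $\x\neq\mathbf 0$ and vectors $\z_1,\dots,\z_T$ of norm at most $L$, and let $\M_t=\alpha\I+\sum_{s\le t}\z_s\z_s^\top$. Let $\eta_1,\dots,\eta_T\in[-1,1]$ be independent and centered. For any $a>0$, with probability at least $1-4\nu e^{-a}$,
\[
\Big|\x^\top\M_t^{-1}\sum_{s\le t}\z_s\eta_s\Big|\le\sqrt{2\pi a}\,\|\x\|_{\M_t^{-1}}\qquad\text{for all }t\in[T].
\]
\end{lemma}

\subsection{Theoretical Analysis}
\begin{theorem}\label{thm:upper}
There is an absolute constant $c_1$ such that the following holds. Let $T\ge d\Lambda$ and $\beta\ge\beta_0$. With probability at least $1-\delta$, \algo{PilotUCB} satisfies both
\begin{equation}\label{eq:width}
\beta_t^*\le\hat\beta_t\le\beta_t^*+3\beta_0\le20\beta\qquad\text{for all }t\in[T]
\end{equation}
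and
\begin{equation}\label{eq:regret}
R_T\le c_1\min\left\{\sqrt{dT\Lambda}\,\max\Big\{1,\frac{d^{1/4}}{\sqrt\beta}\Big\},\ (d\Lambda T^2)^{1/3}\right\}.
\end{equation}
\end{theorem}

The proof is in Appendix C. Its idea is that pilot rounds carry at most a fraction $1/m$ of the Gram matrix, so they add only $\sqrt{d/m}$ to the width. The pilot estimates are $\sqrt m$ times less accurate than the full data would allow. Ending exploration early reduces the resulting loss in regret to a factor $m^{1/4}$. Since $R_T\le T$, the choice $\delta=1/T$ gives the same bound for $\E R_T$ up to an additive $1$.

For the lower bound, let $k=d-1$ and let $\e_0,\dots,\e_k$ be the standard basis of $\mathbb R^d$. Consider the $d+1$ arms
\begin{equation}\label{eq:hard}
\e_0,\ \e_1,\ \dots,\ \e_k,\qquad \bar\x=\frac1k\sum_{i=1}^k\e_i,
\end{equation}
with Bernoulli rewards and $\bth\in[1/4,3/4]^d$. Here we can take $L=1$ and $C=\sqrt d$.

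\begin{theorem}\label{thm:lower}
There are absolute constants $c_2>0$ and $d_0$ such that the following holds. Let $d\ge d_0$, $0<\delta\le d^{-4}$, $\lambda=\log(1/\delta)$, $T\ge d\lambda$, $0<\alpha\le1/d$, $\beta\ge1$ and $R>0$. Suppose that a policy on the arms in Eq.~\eqref{eq:hard} satisfies
\[
\PP(R_T>R)\le\delta\qquad\text{and}\qquad\PP(\beta_T^*>\beta)\le\tfrac14
\]
for every $\bth\in[1/4,3/4]^d$. Then
\[
R\ge c_2\min\left\{\sqrt{dT\lambda}\,\max\Big\{1,\frac{(d/\lambda)^{1/4}}{\sqrt\beta}\Big\},\ (d\lambda T^2)^{1/3}\right\}.
\]
\end{theorem}

The proof is in Appendix D. A policy with small regret must sample optimal arms much more often than typical suboptimal ones. This biases the sample means downwards, and the biases add up in the direction $\bar\x$. The theorem asks for validity only at the last round and only with probability $3/4$. On these instances $\Lambda\le2\lambda$, so for $\beta\ge\beta_0$ the two theorems agree up to a factor $\mathcal O(\lambda^{1/4})$.

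We can now state the result in the form used in \cite{yt}.

\begin{corollary}\label{cor:main}
(i) Let $T\ge d\Lambda$ and $\beta=\max\{\beta_0,\,d^{1/6}\Lambda^{1/3}\}$. With probability at least $1-\delta$, \algo{PilotUCB} satisfies Eq.~\eqref{eq:valid} with width $\hat\beta_t\le20\beta$ at each round $t$, and
\[
R_T\le c_1\beta\sqrt{dT}.
\]
(ii) Under the assumptions of Theorem~\ref{thm:lower}, if $T\ge d^2$ then $\max\{\beta,R/\sqrt{dT}\}\ge c_3(d\lambda)^{1/6}$ for an absolute constant $c_3>0$.
\end{corollary}

\begin{proof}
For (i), we have $\sqrt\Lambda\le\beta_0\le\beta$ and $\sqrt\Lambda\,d^{1/4}\le\beta^{3/2}$. Insert these in Eq.~\eqref{eq:regret}. For (ii), let $M$ denote the maximum. Theorem~\ref{thm:lower} gives either $M^{3/2}\ge c_2(d\lambda)^{1/4}$ or $M\ge c_2\lambda^{1/3}(T/d)^{1/6}\ge c_2(d\lambda)^{1/6}$.
\end{proof}

\section{Conclusion}
A regret bound of the form $\hat\beta\sqrt{dT}$ holds online with a provably valid least-squares width of order $d^{1/6}$, where the previous guarantee was $d^{1/2}$. This is one point on a trade-off between width and high-probability regret, which we determine up to logarithmic factors.

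The results have three limits. First, the lower bound concerns least squares on all the data, and estimators that hold out data, such as $\check\mu_{i,t}$, avoid it. Second, it does not cover policies that control regret only in expectation. Whether those can go below $d^{1/6}$ on every arm set is open. Third, when $\log K$ is a power of $d$, the factors of $\Lambda$ are no longer negligible, and we do not know their optimal powers.

\section{Broader Impact Discussion}
This work is theoretical. We report no experiments and have not optimized the constants. In applications such as clinical trials, Theorem~\ref{thm:lower} is a reason for caution: ordinary regression intervals computed after an efficient adaptive experiment can be much too narrow.

\section*{Appendix A}
\begin{proof}[Proof of Lemma~\ref{lem:soft}]
The objective in Eq.~\eqref{eq:obj} is upper semicontinuous on the simplex and finite at the uniform distribution. It therefore has a maximizer $\p$, and $\Sig(\p)$ is nonsingular. The first two terms are smooth near $\p$, while the entropy has infinite inward derivative at the boundary. Hence all $p_i$ are positive. The Hessian is negative definite in the interior. This gives uniqueness and, by the implicit function theorem, smoothness.

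Since $\partial_{p_i}\log\det\Sig(\p)=\|\x_i\|^2_{\Sig(\p)^{-1}}$, the first-order condition is $\log p_i=\gamma(S_i-Z)$ for some $Z$ that does not depend on $i$. This is the softmax formula, and $p_i\le1$ gives $S_i\le Z$. Average the condition under $\p$ and use $\sum_ip_i\|\x_i\|^2_{\Sig(\p)^{-1}}=d$:
\[
Z=\sum_ip_iS_i-\frac1\gamma\sum_ip_i\log p_i\le\langle\p,\vv\rangle+\epsilon+\frac{\epsilon\log K}{\Lambda}\le\langle\p,\vv\rangle+2\epsilon.\qedhere
\]
\end{proof}

\section*{Appendix B}
\begin{proof}[Proof of Lemma~\ref{lem:fixed}]
Let $X_t=\x^\top\M_t^{-1}\sum_{s\le t}\z_s\eta_s$ and $w_t=\|\x\|^2_{\M_t^{-1}}$. Take independent $g_1,\dots,g_T\sim\mathcal N(0,1)$ and $\mathbf g_0\sim\mathcal N(\mathbf 0,\I)$, and put
\[
G_t=\x^\top\M_t^{-1}\Big(\sqrt\alpha\,\mathbf g_0+\sum_{s\le t}\z_sg_s\Big).
\]
For $t\le t'$ we have $\E G_tG_{t'}=w_{t'}=\min\{w_t,w_{t'}\}$. Thus $(G_t)$ has the law of $(B(w_t))$ for a standard Brownian motion $B$.

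A centered variable in $[-1,1]$ is the conditional mean of a uniform random sign. Also, $\operatorname{sign}(g_s)$ is the conditional mean of $\sqrt{\pi/2}\,g_s$ given that sign, and $\mathbf g_0$ is centered. Jensen's inequality therefore gives $\E f(X)\le\E f(\sqrt{\pi/2}\,G)$ for every convex $f:\mathbb R^T\to\mathbb R$.

Fix $w>0$ and let $\mathcal T=\{t:w/2<w_t\le w\}$. For $\zeta>0$, the reflection principle yields
\[
\E\exp\Big(\zeta\max_{t\in\mathcal T}|X_t|\Big)\le\E\exp\Big(\zeta\sqrt{\pi/2}\,\sup_{[0,w]}|B|\Big)\le4\exp(\pi\zeta^2w/4).
\]
Optimizing in $\zeta$ shows that $\max_{\mathcal T}|X_t|\le\sqrt{\pi wa}$ except with probability $4e^{-a}$. On $\mathcal T$ we have $\sqrt{\pi wa}\le\sqrt{2\pi aw_t}$. Finally, all $w_t$ lie between $w_0/(1+TL^2/\alpha)$ and $w_0=\|\x\|_2^2/\alpha$. So at most $\nu$ such sets $\mathcal T$ cover $[T]$, and a union bound finishes the proof.
\end{proof}

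\section*{Appendix C}
We prove Theorem~\ref{thm:upper} conditionally on $m$, which satisfies
\begin{equation}\label{eq:mrange}
\max\{2,d/\beta^2\}\le m\le4\max\{1,d/\beta^2\}.
\end{equation}
For the analysis, let all epochs be completed and let $I$ then be played $T$ more times. This leaves the first $T$ rounds unchanged and can only increase the regret.

If $m^{3/2}\kappa\le1$, then $\rho=m^{1/4}\kappa^{1/2}$ and $\bar\epsilon=\sqrt m\rho$. Otherwise $\rho=\kappa^{1/3}$ and $\bar\epsilon=1$. In both cases
\begin{equation}\label{eq:rel}
\rho^3=\kappa\bar\epsilon,\qquad T^{-1/2}\le\rho\le\bar\epsilon\le\epsilon_{J+1}<4\bar\epsilon,\qquad J+1\le\nu .
\end{equation}
In particular, $n_\ell\ge80d\Lambda_\ell/\epsilon_\ell^2$ for every $\ell\le J+1$.

\paragraph{Step 1: one epoch.}
Call $\vv_\ell$ \emph{accurate} if $|v_{\ell,i}-\mu_i|\le\epsilon_\ell+\Delta_i/4$ for all $i$. The vector $\vv_1=\mathbf0$ is accurate. Condition on a history before epoch $\ell$ for which $\vv_\ell$ is accurate. Write $\epsilon=\epsilon_\ell$, $n=n_\ell$, $\Sig=\Sig(\p_\ell)$ and $\bar\Delta=\sum_ip_{\ell,i}\Delta_i$. Accuracy gives
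\[
\langle\p_\ell,\vv_\ell\rangle\le\mu_*+\epsilon-\tfrac34\bar\Delta,\qquad v_{\ell,i}\ge\mu_*-\epsilon-\tfrac54\Delta_i .
\]
By Lemma~\ref{lem:soft}, $\frac\epsilon d\|\x_i\|^2_{\Sig^{-1}}+\frac34\bar\Delta\le4\epsilon+\frac54\Delta_i$ for every $i$. Applying this to an optimal arm and to a general arm gives
\begin{equation}\label{eq:lev}
\bar\Delta\le\frac{16}{3}\epsilon,\qquad
\|\x_i\|^2_{\Sig^{-1}}\le\frac{5d}{\epsilon}\Big(\epsilon+\frac{\Delta_i}{4}\Big)\le\frac{7d}{\epsilon}.
\end{equation}
We use three concentration bounds.

(a) The matrix Chernoff inequality \cite{tropp} states the following. If independent positive semidefinite $d\times d$ matrices have norm at most $D$ and their means sum to $n\I$, then their sum dominates $n\I/2$ except with probability $de^{-n/(8D)}$. Apply it to $\Sig^{-1/2}\z_j\z_j^\top\Sig^{-1/2}$ with $D=7d/\epsilon$. We get $\W_\ell\succeq n\Sig/2$ except with probability $de^{-\Lambda_\ell}$.

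(b) The gap $\Delta\in[0,1]$ of a drawn arm satisfies $\E e^{\Delta}\le e^{(e-1)\bar\Delta}$. So, except with probability $e^{-\Lambda_\ell}$, the gaps of the $n$ drawn arms sum to at most $(e-1)n\bar\Delta+\Lambda_\ell\le10n\epsilon$.

(c) Condition on drawn arms for which (a) holds. By Hoeffding's inequality, except with probability $2Ke^{-\Lambda_\ell}$, every $i$ satisfies
\begin{equation}\label{eq:hoeff}
|v_{\ell+1,i}-\mu_i|\le\sqrt{\Lambda_\ell/2}\,\|\x_i\|_{\W_\ell^{-1}}\le\sqrt{\Lambda_\ell/n}\,\|\x_i\|_{\Sig^{-1}}.
\end{equation}

For $\ell\le J$, Eq.~\eqref{eq:lev} bounds the right side by $\frac14\sqrt{\epsilon(\epsilon+\Delta_i/4)}\le\epsilon/4+\Delta_i/4$. Thus $\vv_{\ell+1}$ is accurate and the induction continues.

For $\ell=J+1$, the right side of Eq.~\eqref{eq:hoeff} is $r_i$. An optimal arm $*$ has $r_*\le\rho/4$ by Eq.~\eqref{eq:lev}. Except with probability $Ke^{-\Lambda}$, the last softmax selects an arm with $v_{J+2,I}-r_I\ge v_{J+2,*}-r_*-\rho$. Then $\mu_I\ge\mu_*-2r_*-\rho$, so $\Delta_I\le3\rho/2$.

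Since $\sum_\ell e^{-\Lambda_\ell}\le2e^{-\Lambda}$ and $d\le K$, the total failure probability in this step is at most $(2(d+1+2K)+K)e^{-\Lambda}\le9\delta/20$.

\paragraph{Step 2: the regret.}
Assume that the events of Step 1 hold. If $J\ge1$, then $\bar\epsilon=\sqrt m\rho$ and $\rho^2=\sqrt m\kappa$. With $j=J-\ell$, the first $J$ epochs cost at most
\[
\sum_{\ell\le J}10m_\ell n_\ell\epsilon_\ell\le810\,md\Lambda\,4^{J-1}\sum_{j\ge0}(j+2)2^{-j}\le\frac{1215\,md\Lambda}{\bar\epsilon}=1215\,T\rho .
\]
By Eq.~\eqref{eq:rel}, the last epoch costs at most $10n_{J+1}\epsilon_{J+1}\le3240\,d\Lambda\bar\epsilon/\rho^2=3240\,T\rho$. Playing $I$ costs at most $3T\rho/2$. Hence $R_T\le4500\,T\rho$, and Eq.~\eqref{eq:regret} follows from Eqs.~\eqref{eq:rho} and \eqref{eq:mrange}.

\paragraph{Step 3: the noise of earlier pilot rounds.}
For $\ell\le J$, let $\mathbf Z$ be the matrix with rows $\z_j^\top$ from epoch $\ell$. Let $\tilde{\boldsymbol\eta}$ be the vector of pilot noises $\tilde y_j-\z_j^\top\bth$, and put $\boldsymbol\xi_\ell=\mathbf Z^\top\tilde{\boldsymbol\eta}$. Let $\Pi$ be the orthogonal projection onto the column space of $\mathbf Z$.

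The unit sphere of that space has a $1/2$-net with at most $5^d$ points. Conditionally on $\mathbf Z$, Hoeffding's inequality on the net gives
\[
\|\Pi\tilde{\boldsymbol\eta}\|_2\le2\sqrt{(d\log5+\Lambda_\ell)/2}\le2\sqrt{d+\Lambda_\ell}
\]
except with probability $e^{-\Lambda_\ell}$. These probabilities sum to at most $e^{-\Lambda}\le\delta/20$.

If epoch $\ell$ ends before round $t$, then $\V_t\succeq m_\ell\W_\ell=m_\ell\mathbf Z^\top\mathbf Z$. Therefore
\[
|\x_i^\top\V_t^{-1}\boldsymbol\xi_\ell|\le\|\mathbf Z\V_t^{-1}\x_i\|_2\,\|\Pi\tilde{\boldsymbol\eta}\|_2\le2\sqrt{\frac{d+\Lambda_\ell}{m_\ell}}\;\|\x_i\|_{\V_t^{-1}} .
\]
This holds however $\V_t$ depends on the noise. Using Eq.~\eqref{eq:mrange} and $2\pi\Lambda\le\beta_0^2\le\beta^2$, the coefficients sum to at most
\begin{equation}\label{eq:pilot}
2\sqrt{\frac{d+\Lambda}{m}}\sum_{j\ge0}\sqrt{(j+2)2^{-j}}\le15\sqrt{\frac{d+\Lambda}{m}}\le16\beta .
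\end{equation}

\paragraph{Step 4: the remaining noise.}
Write $\eta_s=y_s-\mu_{i_s}$, and count the rounds spent on $I$ as part of epoch $J+1$. For $t$ in epoch $\ell$,
\begin{equation}\label{eq:decomp}
\hat\mu_{i,t}-\mu_i=\x_i^\top\V_t^{-1}\Big(\sum_{\ell'<\ell}\boldsymbol\xi_{\ell'}+\sum_{s\le t}\x_{i_s}\eta_s^{(\ell)}-\alpha\bth\Big),
\end{equation}
where $\eta_s^{(\ell)}=0$ in the pilot rounds of epochs before $\ell$ and $\eta_s^{(\ell)}=\eta_s$ otherwise. The term with $\alpha\bth$ contributes at most $\sqrt\alpha\,C\|\x_i\|_{\V_t^{-1}}$ in absolute value.

Condition on the arms drawn from $\p_1,\dots,\p_\ell$ and on the pilot rewards of epochs before $\ell$. No other reward has influenced these draws. So the other rewards of these blocks are conditionally independent and have their original distributions. For $\ell\le J$, Lemma~\ref{lem:fixed} applies to the middle term of Eq.~\eqref{eq:decomp}, with zero vectors after the end of epoch $\ell$.

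For $\ell=J+1$, consider the $K$ hypothetical runs in which $I$ is replaced by a fixed arm, each continued with fresh rewards. Lemma~\ref{lem:fixed} applies to each of them, and the actual run can be coupled to equal one of them. The same argument applies to $\check\mu_{i,t}$ if we take $\z_s=\mathbf0$ in all pilot rounds.

Altogether we use the lemma at most $K(J+2K)\le2K^2\nu$ times. With $a=\log(16K^2\nu^2/\delta)$, the total failure probability is at most $\delta/2$. Let $\U_t$ be the regularized Gram matrix of the non-pilot rounds. Together with Eq.~\eqref{eq:pilot}, we obtain for all $i$ and $t\le T$
\[
\beta_t^*\le\beta_0+16\beta\le17\beta,\qquad|\check\mu_{i,t}-\mu_i|\le\beta_0\|\x_i\|_{\U_t^{-1}} .
\]
Each pilot round directly follows a non-pilot pull of the same arm, so $\U_t\succeq\V_t/2$. Hence $|\check\mu_{i,t}-\mu_i|\le\sqrt2\beta_0\|\x_i\|_{\V_t^{-1}}$. The triangle inequality in Eq.~\eqref{eq:betahat} now gives $\beta_t^*\le\hat\beta_t\le\beta_t^*+2\sqrt2\beta_0$, which proves Eq.~\eqref{eq:width}.

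The failure probabilities of Steps 1, 3 and 4 add up to at most $\delta$. \qed

\section*{Appendix D}
We prove Theorem~\ref{thm:lower}. We may assume $R\le c_0(d\lambda T^2)^{1/3}$ for a small absolute constant $c_0$, since otherwise there is nothing to prove. Define
\begin{equation}\label{eq:lbpar}
h=\frac{5R}{T},\qquad n_*=\frac{\lambda}{32h^2}=\frac{\lambda T^2}{800R^2},\qquad n_0=\frac{kn_*}{400},\qquad b=\frac{12R}{n_0}.
\end{equation}
We have $R\le c_0T$, and $b$ is an absolute constant times $R^3/(k\lambda T^2)$. So $h\le1/4$ and $b\le1/4$ if $c_0$ is small enough.

For $\mathbf g\in[0,1/4]^k$, let $\PP_{\mathbf g}$ denote the instance with $\mu_0=1/2$ and $\mu_i=1/2-g_i$ for $i\in[k]$. Arm $\bar\x$ then has gap $\bar g=\frac1k\sum_ig_i$ and mean $\bar\mu=1/2-\bar g$. Let $N_i$ and $\bar N$ be the numbers of pulls of $\e_i$ and $\bar\x$, and let $Y_i$ and $\bar Y$ be their total rewards. The total noises are $\xi_i=Y_i-N_i\mu_i$ and $\bar\xi=\bar Y-\bar N\bar\mu$. All sums over $i$ run over $[k]$.

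\paragraph{Step 1: an optimal arm is pulled often.}
We claim that if $g_i=0$ and $0<n\le\min\{n_*,T/2\}$, then
\begin{equation}\label{eq:often}
\PP_{\mathbf g}(A)\le\delta^{1/3},\qquad\text{where }A=\{N_i\le n,\ \bar N\le k^2n\}.
\end{equation}
Let $\PP'$ be the instance in which $\mu_i$ is raised to $1/2+h$. There every other arm has gap at least $h/2$. On $A$ the regret is then at least $Th/4>R$, so $\PP'(A)\le\delta$.

Let $Z=d\PP_{\mathbf g}/d\PP'$. The likelihood ratio of a Bernoulli($p$) reward to a Bernoulli($p'$) reward has second moment $1+(p-p')^2/(p'(1-p'))$ under the latter. All means lie in $[1/4,3/4]$, so iterated conditioning gives
\[
\E'\Big[Z^2\exp\Big(-\tfrac{16}{3}h^2(N_i+\bar N/k^2)\Big)\Big]\le1 .
\]
Thus $\E'[Z^2\mathbf 1_A]\le\exp(32h^2n/3)\le\delta^{-1/3}$. By Cauchy--Schwarz, $\PP_{\mathbf g}(A)=\E'[Z\mathbf 1_A]\le(\delta\cdot\delta^{-1/3})^{1/2}$, which proves the claim.

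At $\mathbf g=\mathbf0$, some $i$ has $\E N_i\le T/k$, and hence $N_i\le2T/k$ with probability at least $1/2$. For $n=2T/k$ the condition $\bar N\le k^2n$ always holds. So $n_*\ge2T/k$ would contradict Eq.~\eqref{eq:often}. We conclude that
\begin{equation}\label{eq:minimax}
n_*<2T/k\le T/2\qquad\text{and}\qquad R\ge\sqrt{kT\lambda}/40 .
\end{equation}
In particular, $R\ge1$ for large $d_0$, and Eq.~\eqref{eq:often} holds with $n=n_*$.

\paragraph{Step 2: a prior under which typical arms are pulled rarely.}
Draw $g_1,\dots,g_k$ independently from the density
\[
\phi(g)=\frac{e^{-g/b}}{b(1-e^{-1})}\quad\text{on }[0,b],\qquad\text{for which }\phi(0)\le2/b .
\]
From now on, $\PP$ and $\E$ include this prior. Let $\Hc$ be the observed sequence of arms and rewards. Define the following quantities, all determined by $\Hc$:
\[
\tau_i=N_i+\alpha,\qquad w=\frac{k^2}{\sum_i1/\tau_i},\qquad a_i=\frac{w}{k\tau_i},\qquad\Ec=\{w+\bar N\le n_0\}.
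\]
Note that $a_i>0$ and $\sum_ia_i=k$.

Direct integration gives $\E\sqrt{g_i/b}>0.58$. By Hoeffding's inequality and the regret assumption, for large $d_0$ we have both $\sum_i\sqrt{g_i}\ge k\sqrt b/2$ and $R_T\le R$ with probability at least $0.9$. On this event $\bar g\ge b/4$, so $\bar N\le4R/b$. Also, by Cauchy--Schwarz,
\[
\frac{k^2b}{4}\le\Big(\sum_i\frac1{\tau_i}\Big)\Big(\sum_i\tau_ig_i\Big)\le\frac{k^2}{w}(R+\alpha kb)\le\frac{2k^2R}{w}.
\]
So $w\le8R/b$. Since $n_0=12R/b$, we obtain $\PP(\Ec)\ge0.9$.

\paragraph{Step 3: the error at the average arm.}
On coordinates $1,\dots,k$, the matrix $\V_T$ equals $\mathbf D+\bar N\bar\x\bar\x^\top$ with $\mathbf D=\operatorname{diag}(\tau_i)$, and coordinate $0$ decouples. Since $\bar\x^\top\mathbf D^{-1}\bar\x=1/w$,
\[
\V_T^{-1}\bar\x=\frac{w}{w+\bar N}\mathbf D^{-1}\bar\x,\qquad\|\bar\x\|^2_{\V_T^{-1}}=\frac1{w+\bar N}.
\]
The noise part of the estimation error at $\bar\x$ is therefore $Q/(w+\bar N)$, where
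\[
Q=\sum_ia_i\xi_i+\bar\xi .
\]
The ridge part is at most $\sqrt\alpha\|\bth\|_2\|\bar\x\|_{\V_T^{-1}}\le\|\bar\x\|_{\V_T^{-1}}$ in absolute value. Consequently,
\begin{equation}\label{eq:betaQ}
\beta_T^*\ge\frac{|Q|}{\sqrt{n_0}}-1\qquad\text{on }\Ec .
\end{equation}

\paragraph{Step 4: the posterior mean of $Q$.}
The policy's selection probabilities given the past do not depend on $\mathbf g$. So the posterior density on $[0,b]^k$ is
\[
q(\mathbf g)\propto\bar\mu^{\bar Y}(1-\bar\mu)^{\bar N-\bar Y}\prod_ie^{-g_i/b}\mu_i^{Y_i}(1-\mu_i)^{N_i-Y_i}.
\]
It is smooth and log-concave on this box. Put $\sigma_i^2=1/4-g_i^2$ and $\bar\sigma^2=1/4-\bar g^2$, both of which lie in $[3/16,1/4]$. Then
\[
\partial_{g_i}\log q=-\frac1b-\frac{\xi_i}{\sigma_i^2}-\frac{\bar\xi}{k\bar\sigma^2}.
\]
Let $q_i$ be the marginal posterior density of $g_i$. Integrate $\partial_{g_i}(\sigma_i^2q)$ over the box and drop the nonnegative boundary term at $g_i=b$:
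\[
-\frac{q_i(0)}4\le\E\Big[-2g_i-\frac{\sigma_i^2}{b}-\xi_i-\frac{\sigma_i^2\,\bar\xi}{k\bar\sigma^2}\ \Big|\ \Hc\Big].
\]
With $X=\E[\,|\bar\xi|\mid\Hc]$, this gives
\[
\E[\xi_i\mid\Hc]\le\frac{q_i(0)}4-\frac{3}{16b}+\frac{4X}{3k}.
\]
Multiply by $a_i$ and sum. Writing $B=\sum_ia_iq_i(0)$, we find
\begin{equation}\label{eq:EQ}
\E[Q\mid\Hc]\le\frac B4-\frac{3k}{16b}+\frac73X .
\end{equation}

\paragraph{Step 5: the terms $B$ and $X$ are small.}
By Bayes' rule, $\PP(\Hc=\omega)\,q_i(0)=\phi(0)\,\PP(\Hc=\omega\mid g_i=0)$ for each of the finitely many histories $\omega$. Hence
\[
\E[\mathbf 1_\Ec\,a_iq_i(0)]=\phi(0)\,\E[\mathbf 1_\Ec\,a_i\mid g_i=0].
\]
On $\Ec\cap\{N_i>n_*\}$ we have $a_i\le n_0/(kn_*)=1/400$. On $\Ec\cap\{N_i\le n_*\}$ we have $a_i\le k$ and $\bar N\le n_0\le k^2n_*$. By Eq.~\eqref{eq:often}, the latter event has probability at most $\delta^{1/3}$ given $g_i=0$. For large $d_0$ we have $k\delta^{1/3}\le d^{-1/3}\le1/400$, and therefore
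\[
\E[\mathbf 1_\Ec B]\le k\cdot\frac2b\cdot\frac{2}{400}=\frac{k}{100b}.
\]

Next, sum the noise of arm $\bar\x$ over at most its first $\lfloor n_0\rfloor$ pulls. Given $\mathbf g$, this is the final value of a martingale with variance at most $n_0/4$, and it equals $\bar\xi$ on $\Ec$. So $\E[\mathbf 1_\Ec X]\le\sqrt{n_0}/2$.

By Markov's inequality, the event
\[
\Ec'=\Ec\cap\{B\le k/(4b)\}\cap\{X\le6\sqrt{n_0}\}
\]
has probability at least $0.9-1/25-1/12>3/4$. It is determined by $\Hc$. On $\Ec'$, Eq.~\eqref{eq:EQ} gives
\[
\E[Q\mid\Hc]\le-\frac{k}{8b}+14\sqrt{n_0}.
\]

\paragraph{Step 6: conclusion.}
Gr\"unbaum's inequality states that a log-concave distribution gives mass at least $1/e$ to every closed half-space containing its mean \cite[Lemma 5.12]{lv}. Given $\Hc$, the variable $Q$ is an affine function of $\mathbf g$. So $Q\le\E[Q\mid\Hc]$ with conditional probability at least $1/e$. By Eq.~\eqref{eq:betaQ}, with probability greater than $3/(4e)>1/4$,
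\[
\beta_T^*\ge\frac{k}{8b\sqrt{n_0}}-15 .
\]
Since $\PP(\beta_T^*>\beta)\le1/4$ and $\beta\ge1$, Eq.~\eqref{eq:lbpar} yields
\[
16\beta\ge\frac{k}{8b\sqrt{n_0}}=\frac{k\sqrt{n_0}}{96R}=\frac{k^{3/2}\,T\sqrt\lambda}{1920\sqrt{800}\;R^2}.
\]
Thus $R$ is at least an absolute constant times $d^{3/4}\lambda^{1/4}\sqrt{T/\beta}$. Together with Eq.~\eqref{eq:minimax}, this proves the theorem. \qed

\end{document}
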